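# Lower bounds on random local access to $k$-SAT solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Mani gave memory-less query access, in expected polylogarithmic time, to a nearly uniform solution of any $n$-variable $k$-SAT formula with variable degree $d\le 2^{k/400}$, for large $k$. We bound how far the cost of such access can be reduced. For $k\ge12$, $2k\le d\le 2^{k/2}$ and large $n$, we construct formulas on which every memory-less algorithm reads $\Omega(d\log n/k^2)$ words of its random tape in the worst case, unless its total variation error is $1-o(1)$. This holds even if the algorithm knows the formula, has unlimited computation, and reads words of $o(\sqrt n)$ bits. On other formulas, error at most $1/2$ requires $\Omega(d/k^3)$ words per query in expectation.

For known formulas with $k$ large and $d\le 2^{k/50}$, we also give upper bounds on the number of words read. They show that the worst-case bound is tight in $n$, and that the bound in expectation is tight up to powers of $k$.

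## 1 Introduction

A random solution to a large formula can sometimes be read one variable at a time without ever being written down. Let $\Phi$ be a *$(k,d)$-formula* on $n$ variables: a CNF whose clauses each have $k$ distinct variables, with no variable in more than $d$ clauses. Let $\mu$ be the uniform distribution on its solutions. Sampling from $\mu$ at exponential degree began with Moitra [Moi19] and Feng, Guo, Yin and Zhang [FGYZ21]. It can now be done efficiently for $d$ up to a constant multiple of $2^{k/2}/k$ [LWYZZ26], while approximate counting is NP-hard for $d\ge5\cdot2^{k/2}$ [BGG+19].

Dong and Mani [DM25] studied *random local access* to $\mu$, in the model of Biswas, Rubinfeld and Yodpinyanee [BRY20]. An algorithm receives a variable, consults $\Phi$ and a public random tape, and returns a value. It remembers nothing between queries, yet its $n$ answers must jointly have law close to $\mu$. For large $k$ and $d\le2^{k/400}$, they obtained error $n^{-c}$ in expected polylogarithmic time, and remarked that a deterministic time bound can be traded against accuracy. We ask how cheap such access can be, at degrees where it is known to be possible.

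Earlier lower bounds for local sampling charge the algorithm for learning its input. Feng, Sun and Yin [FSY20] proved that distributed sampling needs $\Omega(\log n)$ rounds. Brandt, Grunau and Rozhoň [BGR21] proved that even finding a solution to a local lemma instance takes $\Omega(\log n)$ probes to the instance. Liu, Wang, Yin and Zhou [LWYZ26] proved several lower bounds on probes to a spin system or to its pinning. These arguments give nothing once the input is known in advance.

We show that there is a second cost, which no preprocessing removes: the queries must coordinate through the tape. A formal version of the following theorem appears in Section 5.

**Theorem 1 (Main theorem: informal).** *Let $k\ge12$, $2k\le d\le2^{k/2}$ and $n\ge2^{16k}$. Consider memory-less algorithms that know the formula and read their tape in words of $w\le\sqrt n$ bits.*

1. *On some $(k,d)$-formula, every algorithm that reads at most $d\log n/(32000k^2)$ words per query has total variation error at least $1-\exp(-\sqrt n/w)$.*
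2. *On some monotone $(k,d)$-formula, every algorithm with error at most $1/2$ reads $\Omega(d/k^3)$ words in expectation on a uniformly random query.*

*Conversely, let $k$ be large, $d\le2^{k/50}$ and $c>0$ fixed. Every $(k,d)$-formula has an algorithm with error $n^{-c}$ and $O(\log n)$-bit words that reads $O(kd)$ words per query in expectation and $O(kd^2\log n)$ in the worst case. For the formula in (1), the worst case improves to $O(k^2d\log n)$.*

With the formula fixed, a memory-less algorithm is a cell-probe sampler, or decision forest, in the sense of Viola [Vio12]. Lower bounds against adaptive samplers are known for distributions with global structure, such as codes [LV12, BIL12], prefix sums [Vio23] and permutations, where [AGM+26] proves $(\log n)^{1/2-\varepsilon}$. We know of no earlier superconstant bound on adaptive word probes to the tape for formulas in the regime of [DM25].

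The proof has two parts. We first build a formula in which $k-1$ answers can commit the sampler to the values of $\Theta(\log n)$ other variables. Such a commitment has inverse polynomial probability, so a typical solution contains many of them. On average each is incompatible with $\Theta(d\log n/k)$ others, and we arrange these conflicts along an expander.

We then show that a sampler must pay for these conflicts. If two conflicting queries have runs that read disjoint cells, the runs can be combined into a tape on which both commitments are made. On an expander, a cell read by few queries prevents this for few conflicts. Cells read by many queries hold too little entropy to matter, and we fix their values.

Fixing popular cells and then using independence is an established strategy [BIL12, Vio23, AGM+26], related to the learning of heavy queries in [BM09]. We take from [AGM+26] the use of expected depth to measure progress. We combine it, in one potential function, with the presampling method of [Unr07, CDGS18]. Our upper bounds use the algorithm of [DM25], which builds on [FGW+23], with a precomputed marking and a finer count of its probes.

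## 2 Preliminaries

### Notation

We write $V$ for the set of variables, $[N]=\{1,\dots,N\}$ and $\log=\log_2$. Relative entropy $\mathrm{KL}$ uses natural logarithms, so Pinsker's inequality reads $d_{\mathsf{TV}}\le\sqrt{\mathrm{KL}/2}$. We use $1-x\ge4^{-x}$ for $0\le x\le1/2$. A sum $S$ of independent indicators satisfies the Chernoff bounds
$$\mathbb P[S\ge s]\le(e\,\mathbb ES/s)^s,\qquad \mathbb P[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}.\tag{1}$$
We also use a version for dependent indicators [IK10, Theorem 1.1]. Suppose that, for every $j$, any $j$ of $N$ indicators all equal $1$ with probability at most $p^j$. Then their sum $S$ satisfies
$$\mathbb P[S\ge(p+\varepsilon)N]\le e^{-2\varepsilon^2N}.\tag{2}$$

### 2.1 The random local access model and cell-probe samplers

**Definition 2 (Sampler).** The *tape* is an infinite sequence of independent uniform cells in $\{0,1\}^w$, with law $P$. A *sampler* has one deterministic procedure $\mathcal A_v$ for each $v\in V$. This procedure reads cells adaptively, halts almost surely, and returns $Y_v\in\{0,1\}$. The *cost* of $v$ is the number of distinct cells read. The *error* of the sampler is $d_{\mathsf{TV}}(Y,\mu)$, where $Y=(Y_v)_{v\in V}$.

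The procedures may depend arbitrarily on $\Phi$, and $Y$ need not satisfy $\Phi$. A random local access algorithm that reads at most one word per step gives a sampler whose cost is at most its running time.

### 2.2 Local uniformity and sparse hypergraphs

The following is the local lemma [EL75], together with [HSS11, Theorem 2.1], with every weight equal to $1/(kd)$.

**Lemma 3.** *Let $k\ge2$. Consider independent Boolean variables and bad events of probability at most $1/(ekd)$. Suppose each event involves at most $k$ variables and each variable is involved in at most $d$ events. Then with positive probability no bad event occurs. If the variables are unbiased, then under this conditioning any given assignment to $s$ variables has probability at most*
$$2^{-s}\big(1-\tfrac1{kd}\big)^{-ds}\le\big(\tfrac12+\tfrac1k\big)^s.$$

**Definition 4 (Sparse hypergraph).** Let $2\le r\le D$ and $N\ge(rD)^3$ be integers. An $r$-uniform hypergraph on $[N]$ without repeated edges is *$D$-sparse* if:

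- its maximum degree is at most $D$, and it has at least $ND/(20r)$ edges;
- for every $S\subseteq[N]$ with $|S|\le N/(rD)^2$, at most $2|S|$ edges have two or more vertices in $S$.

**Lemma 5.** *A $D$-sparse hypergraph exists for all such $r,D,N$.*

We defer the proof, a standard random construction, to Appendix A.

## 3 A family of $k$-SAT formulas that is hard to access

**Definition 6 (Chain formula).** Let $L\ge1$, and let $H$ be a simple graph on $[N]$ with maximum degree at most $L(d-k)$. Each $u\in[N]$ receives its own *chain* of disjoint *blocks* $B_{u,1},\dots,B_{u,L}$, each an ordered set of $k-1$ variables. Assign the edges at $u$ to these blocks, at most $d-k$ to a block. There are two kinds of clauses.

- For $j<L$ and $v\in B_{u,j}$, there is an *implication clause* $\neg v\vee\bigvee_{v'\in B_{u,j+1}}v'$.
- For each edge $uu'$ with $u<u'$, assigned to the blocks $B_{u,j}$ and $B_{u',j'}$, there is a *conflict clause*. It is the disjunction of the first $\lceil k/2\rceil$ variables of $B_{u,j}$ and the first $\lfloor k/2\rfloor$ variables of $B_{u',j'}$.

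Every clause has width $k$. A variable lies in at most $k$ implication clauses and at most $d-k$ conflict clauses, so this is a $(k,d)$-formula. The all-ones assignment satisfies it. Implication clauses of this form are familiar from pebbling formulas [BW01].

Call $u$ *active* if its last block $B_{u,L}$ is all zero, and let $Z$ be the set of active vertices. In a solution, the implication clauses force the whole chain of an active vertex to be zero. The conflict clauses then make $Z$ an independent set of $H$.

**Example 7.** Take $k=3$ and $L=2$. A chain with blocks $\{x_1,x_2\}$ and $\{x_3,x_4\}$ has the clauses
$$(\neg x_1\vee x_3\vee x_4),\qquad(\neg x_2\vee x_3\vee x_4).$$
Give it two neighbouring chains, on variables $y_i$ and $z_i$, with conflict clauses $(x_1\vee x_2\vee y_1)$ and $(x_3\vee x_4\vee z_1)$. The answers $x_3=x_4=0$ force $x_1=x_2=0$, and then $y_1=z_1=1$. So neither neighbour is active. With a longer chain, two answers would exclude more neighbours at the same variable degree.

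We need to know that every large set of vertices contains many active ones. This is proved in Appendix B.

**Lemma 8.** *Let $k\ge12$, $2k\le d\le2^{k/2}$ and $\pi=2^{-2kL}$. For every chain formula and every $U\subseteq[N]$,*
$$\mu\big[|Z\cap U|<2\pi|U|\big]\le e^{-\pi|U|/2}.$$

The next theorem turns these properties into a lower bound. We state it for hypergraphs so that it gives both parts of Theorem 1.

**Theorem 9.** *Let $H$ be a $D$-sparse $r$-uniform hypergraph on $[N]$, and let $\mu$ be any distribution on $\{0,1\}^V$. Let $V_1,\dots,V_N\subseteq V$ be disjoint sets of size at most $b$, and put $Z(x)=\{u:x\text{ is zero on }V_u\}$. Let $0<\pi\le1/2$, let $w,h\ge1$, and set*
$$K=D\big(h\pi^{-r}+(rD)^2/\pi\big).$$
*Suppose that*

- *(a) $Z(x)$ contains no edge of $H$ whenever $\mu(x)>0$;*
- *(b) $\mu\big[|Z\cap U|<(1+2/r)\pi|U|\big]\le e^{-4wK}$ whenever $|U|\ge N/(40r)$.*

*Then for every sampler with $w$-bit cells and error at most $\delta$, with probability at least $1-\delta-e^{-h}$, at least $\pi N/(40r^2)$ variables have cost greater than $D/(240br)$.*

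## 4 Proof of Theorem 9

Let $M\ge ND/(20r)$ be the number of edges of $H$, and set
$$t=\frac D{240r},\qquad\alpha=\frac1{(rD)^2},\qquad\kappa=\frac{\pi^r}{8rt},\qquad\lambda=\frac{\pi\alpha}{12}.$$
Call a variable *slow* if its cost exceeds $t/b$. Let $F$ be the event that fewer than $\pi N/(40r^2)$ variables are slow. Suppose for contradiction that $P(F)>\delta+e^{-h}$.

### 4.1 Conditioning on success

Let $\widehat\mu$ be the law of $Y$, and put $\phi=\mathbf 1_F\cdot\min\{1,\mu(Y)/\widehat\mu(Y)\}$. The minimum has expectation $1-d_{\mathsf{TV}}(\widehat\mu,\mu)$, so $\mathbb E\phi\ge P(F)-\delta>e^{-h}$. Let $Q$ be the law on tapes with density $\phi/\mathbb E\phi$ relative to $P$. Then
$$Q(F)=1,\qquad Q\le e^hP,\qquad Q[Y=x]\le e^h\mu(x)\ \text{ for all }x.\tag{3}$$

For $u\in[N]$, let $T_u$ be the decision tree that runs $\mathcal A_v$ for each $v\in V_u$, allowing each at most $t/b$ cells. It accepts if they all halt and return $0$. Thus $T_u$ has depth at most $t$, and it accepts exactly when $u\in Z(Y)$ and $V_u$ has no slow variable. By (a) and (3), every edge $E$ of $H$ satisfies
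$$Q[T_u\text{ accepts for all }u\in E]=0.\tag{4}$$

Let $|U|\ge N/(40r)$. On $F$, fewer than $\pi|U|/r$ of the sets $V_u$ contain a slow variable. Since $h\le K$, (b) and (3) give
$$Q\big[\#\{u\in U:T_u\text{ accepts}\}<(1+1/r)\pi|U|\big]\le e^{-3wK}.\tag{5}$$

### 4.2 Fixing the popular cells

Let $I$ be the finite set of cells that appear in the trees $T_u$. A *restriction* $\rho$ assigns values to $|\rho|$ cells of $I$, and the other cells are *free*. We identify $\rho$ with the event that the tape agrees with it, and write $P_\rho,Q_\rho$ for the conditional laws.

Given $\rho$, the *transcript* of a decision tree $T$ is the restriction consisting of the free cells that $T$ reads, with their values. The possible transcripts partition the event $\rho$. We write $P_\rho^T,Q_\rho^T$ for the two laws of the transcript.

**Claim 10.** *There is a restriction $\rho$ such that:*

1. *$Q(\rho)\ge e^{-2wK}$;*
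2. *$\mathrm{KL}(Q^T_\rho\,\|\,P^T_\rho)\le\kappa s$ for every decision tree $T$ on $I$ of depth at most $s$;*
3. *$\sum_uQ_\rho[T_u\text{ reads }i]\le\lambda N$ for every free cell $i$.*

*Proof.* For a restriction with $Q(\rho)>0$, let $q(\rho)\in[0,t]$ be the expected number of free cells read by $T_u$, where $u$ is uniform and the tape has law $Q_\rho$. Among these finitely many restrictions, choose $\rho$ to maximize
$$\Psi(\rho)=\ln\frac{Q(\rho)}{P(\rho)}-\kappa|\rho|-\frac\kappa\lambda\,q(\rho).$$
Comparison with the empty restriction gives $\Psi(\rho)\ge-\kappa t/\lambda$. By (3) the first term of $\Psi$ is at most $h$, so
$$|\rho|\le\frac h\kappa+\frac t\lambda=8rth\pi^{-r}+\frac{12t}{\pi\alpha}\le K.$$
Also $\kappa t\le1/64$, so $\kappa t/\lambda\le1/(\pi\alpha)\le K$. Hence $Q(\rho)\ge2^{-w|\rho|}e^{-\kappa t/\lambda}\ge e^{-2wK}$, which is item 1.

Now let $T$ have depth at most $s$, and draw $\sigma\sim Q_\rho^T$. Averaging the inequality $\Psi(\rho\cup\sigma)\le\Psi(\rho)$ gives
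$$\mathrm{KL}(Q^T_\rho\,\|\,P^T_\rho)+\frac\kappa\lambda\big(q(\rho)-\mathbb E\,q(\rho\cup\sigma)\big)\le\kappa s.$$
By the tower property, $q(\rho)-\mathbb E\,q(\rho\cup\sigma)$ is the expected number of free cells read by both $T$ and $T_u$, for uniform $u$ and a tape drawn from $Q_\rho$. Both terms on the left are therefore nonnegative, and each is at most $\kappa s$. The first term gives item 2. The second gives item 3 when $T$ reads only the cell $i$. ∎

### 4.3 Combining disjoint runs

Fix this $\rho$. Call $u$ *good* if
$$\sum_\sigma\min\{P_\rho(\sigma),Q_\rho(\sigma)\}\ge\pi,$$
where the sum is over the accepting transcripts of $T_u$.

**Claim 11.** *At least $M/2$ edges consist entirely of good vertices.*

*Proof.* Let $U$ be the set of $u$ with $Q_\rho[T_u\text{ accepts}]<(1+\frac1{2r})\pi$. Suppose that $|U|\ge N/(40r)$. By Claim 10(1), the event in (5) has $Q_\rho$-probability at most $e^{-wK}\le1/(3r)$. The expected number of accepting trees in $U$ is then at least
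$$\Big(1-\frac1{3r}\Big)\Big(1+\frac1r\Big)\pi|U|\ge\Big(1+\frac1{2r}\Big)\pi|U|,$$
contrary to the definition of $U$. So $|U|<N/(40r)$, and $U$ meets at most $D|U|\le M/2$ edges.

By Claim 10(2) and Pinsker's inequality, the two transcript laws of $T_u$ are at total variation distance at most
$$\sqrt{\kappa t/2}=\sqrt{\pi^r/(16r)}\le\pi/(2r),$$
where we used $r\pi^{r-2}\le2$. Hence every $u\notin U$ is good. ∎

**Claim 12.** *Some edge $E$ satisfies $P_\rho[T_u\text{ accepts for all }u\in E]\ge\pi^r/2$.*

*Proof.* Independently for each good $u$, draw an accepting transcript $\sigma_u$ of $T_u$ with probability proportional to $\min\{P_\rho,Q_\rho\}$. Then
$$\mathbb P[\sigma_u=\sigma]\le\min\{P_\rho(\sigma),Q_\rho(\sigma)\}/\pi.\tag{6}$$
For a free cell $i$, let $S_i$ be the set of good $u$ whose transcript $\sigma_u$ contains $i$. By (6) and Claim 10(3), $\mathbb E|S_i|\le\lambda N/\pi=\alpha N/12$.

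Recall that $\alpha N\ge rD\ge2D$. Given $u\in S_i$, the event $|S_i|>\alpha N$ requires at least $\alpha N/2$ other vertices in $S_i$. By independence and (1), this has probability at most $(e/6)^{\alpha N/2}\le1/D$. Summing over $u$ gives
$$\mathbb E\big[|S_i|\,\mathbf 1\{|S_i|>\alpha N\}\big]\le\mathbb E|S_i|/D.$$
The number of edges with two or more vertices in $S_i$ is at most $2|S_i|$ when $|S_i|\le\alpha N$, and is always at most $D|S_i|$. Its expectation is therefore at most $3\,\mathbb E|S_i|$.

Since $\sum_i|S_i|\le Nt$, the expected number of edges in which two transcripts share a cell is at most $3Nt\le M/4$. By Claim 11, there is an edge $E$ of good vertices whose transcripts use pairwise disjoint cells with probability at least $1/2$.

Under $P_\rho$ the free cells are independent, so a tuple of disjoint transcripts occurs with probability $\prod_{u\in E}P_\rho(\sigma_u)$. Different tuples are mutually exclusive. Summing over the disjoint accepting tuples and applying (6) gives the bound $\pi^r/2$. ∎

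*Proof of Theorem 9.* Take $E$ from Claim 12, and let $T$ run every $T_u$ with $u\in E$. It has depth at most $rt$. The event that all these trees accept has $Q_\rho$-probability $0$ by (4), and $P_\rho$-probability at least $\pi^r/2$. By data processing,
$$\mathrm{KL}(Q_\rho^T\,\|\,P_\rho^T)\ge\ln\frac1{1-\pi^r/2}\ge\frac{\pi^r}2.$$
Claim 10(2) bounds the same quantity by $\kappa rt=\pi^r/8$, a contradiction. ∎

## 5 Proof of the main theorem

We first prove a bound on the number of expensive queries at every scale.

**Theorem 13.** *Let $k\ge12$, $2k\le d\le2^{k/2}$, $L\ge1$ and $n\ge2^{8kL}$ be integers. There is an $n$-variable $(k,d)$-formula with the following property. Let $w,h\ge1$ satisfy $wh\le2^{-8kL}n$, and take any sampler with $w$-bit cells and error at most $\delta$. With probability at least $1-\delta-e^{-h}$, at least $2^{-4kL}n$ variables have cost greater than $dL/(960k)$.*

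*Proof.* Put $\Lambda=2^{kL}\ge4096$, $D=L(d-k)$ and $N=\lfloor n/(kL)\rfloor$. Then
$$D\le L2^{k/2}\le\Lambda^{1/2},\qquad N\ge\frac n{2kL}\ge n\Lambda^{-1/2}\ge(2D)^3.$$
By Lemma 5 there is a $D$-sparse graph on $[N]$. Take its chain formula and add isolated variables to reach $n$.

We apply Theorem 9 with $r=2$, $V_u=B_{u,L}$, $b=k-1$ and $\pi=\Lambda^{-2}$. Condition (a) was checked in Section 3. For (b), we have
$$K\le\Lambda^{1/2}(h\Lambda^4+4\Lambda^3)\le2h\Lambda^{9/2},\qquad \frac{\pi N}{160}\ge\frac{wh\Lambda^{11/2}}{160}\ge8wh\Lambda^{9/2}\ge4wK.$$
For $|U|\ge N/80$, Lemma 8 bounds the probability in (b) by $e^{-\pi N/160}\le e^{-4wK}$. Theorem 9 now gives at least $\pi N/160\ge n\Lambda^{-4}$ variables of cost greater than $D/(480(k-1))\ge dL/(960k)$. ∎

**Corollary 14.** *Let $k\ge12$, $2k\le d\le2^{k/2}$, $0<\varepsilon<1$ and $n\ge2^{8k/\varepsilon}$. On some $n$-variable $(k,d)$-formula, every sampler with cells of $w\le n^{1-\varepsilon}$ bits and worst-case cost at most $\varepsilon d\log n/(16000k^2)$ has error at least $1-\exp(-n^{1-\varepsilon}/w)$.*

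*Proof.* Apply Theorem 13 with $L=\lfloor\varepsilon\log n/(8k)\rfloor\ge\varepsilon\log n/(16k)$ and $h=n^{1-\varepsilon}/w$. No variable ever has cost greater than $dL/(960k)$, so $1-\delta-e^{-h}\le0$. ∎

The expensive queries guaranteed by Theorem 13 are rare. A different formula makes them common enough to control the expectation.

**Theorem 15.** *Let $k\ge12$, $k\le d\le2^k/(ek)$ and $n\ge2^{6k}$. There is a monotone $n$-variable $(k,d)$-formula with the following property. Let $w,h\ge1$ satisfy $wh\le2^{-6k}n$, and take any sampler with $w$-bit cells and error at most $\delta$. With probability at least $1-\delta-e^{-h}$, at least $n/(160k^2)$ variables have cost greater than $d/(240k)$.*

*Proof.* Since $n\ge(kd)^3$, there is a $d$-sparse $k$-uniform hypergraph on $[n]$. Make each edge a clause of positive literals. We apply Theorem 9 with $r=k$, $D=d$, $V_u=\{u\}$, $b=1$ and $\pi=\frac12(1-6/k)\ge\frac14$. Condition (a) is immediate.

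We have $(1+2/k)\pi\le1/2-2/k$. So the event in (b) requires more than $(1/2+2/k)|U|$ true variables in $U$. By Lemma 3 and (2), its probability is at most $e^{-2|U|/k^2}\le e^{-n/(20k^3)}$.

Finally, $\pi^{-k}\le2^{k+12}\le4^k$ and $(kd)^2/\pi\le4^k$, so $K\le2\cdot8^kh/k$. As $160k^2\le8^k$, we get $4wK\le n/(20k^3)$. Thus (b) holds, and Theorem 9 gives the statement. ∎

Our upper bound involves one further parameter.

**Definition 16 (Overlap).** The *overlap* of $\Phi$ is the least $g\ge1$ with the following property. For every $X\subseteq V$, the clauses with at least $2k/3$ variables in $X$ together contain at most $g|X|$ variables.

There are at most $3d|X|/(2k)$ such clauses, so always $g\le3d/2$. In a chain formula with $k\ge12$, each variable of such a clause lies in a block that meets $X$, or in the block just before one that does. So chain formulas have $g\le2k$.

**Theorem 17.** *There is an absolute constant $C$ such that the following holds for sufficiently large $k$. Let $d\le2^{k/50}$, $0<\delta\le1/2$ and $w\ge C\log(nd/\delta)$. Every $n$-variable $(k,d)$-formula of overlap $g$ has a sampler with error at most $\delta$ in which every variable has expected cost at most $3kd$ and worst-case cost $O(kgd\log(n/\delta))$.*

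We defer the proof to Appendix C.

*Proof of Theorem 1.* Part (1) is Corollary 14 with $\varepsilon=1/2$. For part (2), note that $2^{k/2}\le2^k/(ek)$ and apply Theorem 15 with $h=2$. Its conclusion has probability at least $1/2-e^{-2}>1/3$, so a uniformly random variable has expected cost $\Omega(d/k^3)$. The converse is Theorem 17, with $g\le3d/2$ in general and $g\le2k$ for chain formulas. ∎

## 6 Concluding remarks

For large $k$ and $2k\le d\le2^{k/50}$, our worst-case bounds agree up to powers of $k$ on the class of formulas with overlap at most $2k$. For arbitrary formulas a factor of about $d$ remains, and we do not know whether the overlap can be removed from Theorem 17. That theorem counts only tape probes for a known formula, and makes no claim about running time.

Corollary 14 also limits how compactly a solution can be stored. Suppose a data structure encodes every solution in a fixed number of cells, using $s$ bits more than the logarithm of the number of solutions. On random memory its decoder is a sampler with error at most $1-2^{-s}$. Under the hypotheses of the corollary, $s\le n^{1-\varepsilon}/w$ therefore forces $\Omega(\varepsilon d\log n/k^2)$ probes to retrieve some variable.

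The factor $\log n$ comes from the implication clauses, which use negations and degree at least $k$. We do not know whether a bounded number of word probes suffices for monotone formulas in the regime of [DM25], or for formulas with $d<k$.

## References

- [AGM+26] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, D. Sokolov. Sampling permutations with cell probes is hard. STOC 2026; arXiv:2512.02724.
- [BCKL13] C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures Algorithms*, 2013.
- [BGG+19] I. Bezáková, A. Galanis, L. A. Goldberg, H. Guo, D. Štefankovič. Approximation via correlation decay when strong spatial mixing fails. *SIAM J. Comput.*, 2019.
- [BGR21] S. Brandt, C. Grunau, V. Rozhoň. The randomized local computation complexity of the Lovász local lemma. PODC 2021.
- [BIL12] C. Beck, R. Impagliazzo, S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC⁰-circuits. FOCS 2012.
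- [BM09] B. Barak, M. Mahmoody-Ghidary. Merkle puzzles are optimal. CRYPTO 2009.
- [BRY20] A. S. Biswas, R. Rubinfeld, A. Yodpinyanee. Local access to huge random objects through partial sampling. ITCS 2020.
- [BW01] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 2001.
- [CDGS18] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
- [DM25] D. Dong, N. Mani. Random local access for sampling $k$-SAT solutions. SAT 2025.
- [EL75] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*, 1975.
- [FGW+23] W. Feng, H. Guo, C. Wang, J. Wang, Y. Yin. Towards derandomising Markov chain Monte Carlo. FOCS 2023.
- [FGYZ21] W. Feng, H. Guo, Y. Yin, C. Zhang. Fast sampling and counting $k$-SAT solutions in the local lemma regime. *J. ACM*, 2021.
- [FSY20] W. Feng, Y. Sun, Y. Yin. What can be sampled locally? *Distributed Computing*, 2020.
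- [HSS11] B. Haeupler, B. Saha, A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM*, 2011.
- [IK10] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. RANDOM 2010.
- [LV12] S. Lovett, E. Viola. Bounded-depth circuits cannot sample good codes. *Comput. Complexity*, 2012.
- [LWYZ26] H. Liu, C. Wang, Y. Yin, C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093.
- [LWYZZ26] H. Liu, C. Wang, Y. Yin, Y. Zhang, C. Zhou. A counting and sampling Lovász local lemma. arXiv:2608.08616.
- [Moi19] A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM*, 2019.
- [Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
- [Vio12] E. Viola. The complexity of distributions. *SIAM J. Comput.*, 2012.
- [Vio23] E. Viola. New sampling lower bounds via the separator. CCC 2023.

## A Proof of Lemma 5

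Choose $M_0=\lfloor ND/(8r)\rfloor\ge ND/(10r)$ independent uniform $r$-subsets of $[N]$. For a fixed set $S$ of size $s$, the expected number of edges with two or more vertices in $S$ is at most $M_0r^2s^2/(2N^2)\le rDs^2/(16N)$. By (1), the second property in Definition 4 fails with probability at most
$$\sum_{1\le s\le N/(rD)^2}\Big(\frac{eN}s\Big)^s\Big(\frac{rDs}{8N}\Big)^{2s}\le\sum_{s\ge1}\Big(\frac e{64}\Big)^s<\frac1{10}.$$

Delete every edge that equals another edge, or that has a vertex lying in at least $D$ other edges. By (1), a given edge is deleted with probability at most
$$\frac{M_0}{\binom N2}+r\Big(\frac e8\Big)^D\le\frac D{8(N-1)}+2\Big(\frac e8\Big)^2<\frac14.$$
By Markov's inequality, at least half the edges survive with probability at least $1/2$. Deletion preserves the second property, so the result is $D$-sparse with positive probability. ∎

## B Proof of Lemma 8

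The *head* of a block consists of its first $\lfloor k/2\rfloor$ variables. A nonzero head satisfies every conflict clause assigned to its block. Write $D=L(d-k)$.

**Claim 18.** *Given any feasible assignment outside a chain, each of its blocks has zero head with probability at most $2^{1-k/2}$.*

*Proof.* The conflict clauses confine block $j$ to a set $A_j\subseteq\{0,1\}^{k-1}$ that contains every string with nonzero head. The chain is uniform over those elements of $\prod_jA_j$ whose zero blocks form an initial segment.

Since $|A_j\setminus\{0\}|\ge2^{k-2}$, having exactly $i$ zero blocks is at most $2^{-(k-2)i}$ times as likely as having none. So some block is zero with probability at most $2^{3-k}$. Given that none is, block $j$ is uniform on $A_j\setminus\{0\}$, and its head is zero with probability at most $2^{-\lfloor k/2\rfloor}$. For $k\ge12$ these two bounds sum to at most $2^{1-k/2}$. ∎

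Fix $u$, and condition on all variables outside the chains of $u$ and its neighbours. In each neighbour $u'$, consider the block assigned the edge $uu'$. These blocks lie in distinct chains. Applying Claim 18 to them in turn, all their heads are nonzero with probability at least
$$(1-2^{1-k/2})^D\ge4^{-2^{1-k/2}D}\ge2^{-4L}.$$
When this happens, zero is one of at most $2^{(k-1)L}$ equally likely assignments to the chain of $u$. So $u$ is active with conditional probability at least $p=2^{-(k+3)L}$.

Choose an independent set $U'\subseteq U$ of size at least $|U|/(D+1)\ge2^{-kL/2}|U|$. For $u\in U'$, the conditioning above determines which other vertices of $U'$ are active. Hence $|Z\cap U'|$ stochastically dominates a binomial variable with mean
$$p|U'|\ge2^{(k/2-3)L}\pi|U|\ge4\pi|U|.$$
The lemma follows from the lower tail bound in (1). ∎

## C Proof of Theorem 17

We may assume that $\Phi$ has a clause. We first let cells hold uniform reals in $[0,1]$, and deal with precision at the end.

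**The marking.** Mark each variable independently with probability $0.85$. By (2), a clause has fewer than $3k/4$ marked or fewer than $k/20$ unmarked variables with probability at most $2e^{-k/50}\le1/(ekd)$. By Lemma 3 some marking avoids all these events. Fix one, with marked variables $u_0,\dots,u_{m-1}$.

After any marked variables are assigned, each remaining clause has width at least $k/20$, so Lemma 3 still applies. Thus the marginal $\nu$ of $\mu$ on the marked variables has full support. Moreover, given the other marked variables, each marked variable is true with probability within $1/k$ of $1/2$.

**An exact sample.** At each integer time $\tau\le0$, update $u(\tau)=u_{\tau\bmod m}$ using a fresh cell $\xi_\tau$. Set it to $1$ exactly when $\xi_\tau$ is less than its probability of being true given the other marked variables. Each update preserves $\nu$, so by Kolmogorov's extension theorem we may run this scan from the infinite past with every state distributed as $\nu$.

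After time $0$, assign the unmarked variables in order. For each such $v$, compare a fresh cell $\zeta_v$ with its probability of being true given all variables assigned so far. The resulting assignment has law $\mu$.

**Computing one variable.** Call $\tau$ *decided* if $|\xi_\tau-1/2|>1/k$. Then $\xi_\tau$ alone determines the outcome of the update. The *record* of a clause $C$ at time $\tau$ is the pair $(C,J)$, where $J$ holds the last update time up to $\tau$ of each marked variable of $C$. The record is *open* if no decided time in $J$ has an outcome that satisfies $C$. The procedure $\mathsf{Search}(v,\tau)$ runs as follows.

1. Read the cells in the time-$\tau$ records of the clauses containing $v$.
2. Whenever a new open record is found, read the cells in the time-$\tau$ records of all clauses sharing a variable with its clause.
3. Recursively compute the outcome of every undecided time in these open records, omitting $\tau$ itself if $v=u(\tau)$.

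To compute the outcome of an undecided time $\tau$, run $\mathsf{Search}(v,\tau)$ with $v=u(\tau)$. Each examined clause whose record is not open is satisfied by a marked variable other than $v$. So the search reveals the component of $v$ in the formula reduced by the other marked variables. This determines the probability to be compared with $\xi_\tau$.

For a marked query, return the outcome of its last update. For an unmarked query $v$, run $\mathsf{Search}(v,0)$ to reveal its component, and then read $\zeta_{v'}$ for each $v'$ in that component. If the computation halts, its answer agrees with the exact sample.

**Few records are open.** Call records $(C,J)$ and $(C',J')$ *adjacent* if $C$ and $C'$ share a variable and $|\max J-\max J'|<m$. Records with a common time are adjacent. A record is determined by $C$ and $\max J$, so this graph has maximum degree at most $\Delta=2k^2d$.

List the open records found by one query in order of discovery. Each after the first is adjacent to an earlier one. Indeed, two records at the same time are adjacent if their clauses meet, and the records in step 1 of a recursive search are adjacent to the record that caused it.

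Go through the list, and *select* a record if at least $k/12$ of its times lie in no previously selected record. An unselected record then has more than $2k/3$ of its times in earlier selected records. So each selected record after the first is within distance two of an earlier selected one.

The first $\ell$ selected records thus form a connected set in the square of the graph. This set contains one of at most $d$ initial records and covers at least $k\ell/12$ times. A graph of maximum degree at most $\Delta^2$ has at most $(e\Delta^2)^{\ell-1}$ connected $\ell$-sets through a given vertex [BCKL13, Lemma 2.1]. Each time independently fails to be decided in favour of a given literal with probability $1/2+1/k$. For large $k$, therefore,
$$\mathbb P[\text{at least }\ell\text{ records are selected}]\le d(e\Delta^2)^{\ell-1}\big(\tfrac12+\tfrac1k\big)^{k\ell/12}\le2^{-k\ell/25}.\tag{7}$$

**Counting cells.** Suppose that $\ell$ records are selected. Divide time into consecutive *sweeps* of length $m$. Let $X_j$ consist of the variables $u(\tau)$ for which $\tau$ lies in a selected record and in sweep $j$ or $j-1$. Then $\sum_j|X_j|\le2k\ell$.

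If a search at a time in sweep $j$ finds an open record, its clause has at least $2k/3$ variables in $X_j$. By Definition 16, these clauses cover a set $X_j'$ with $|X'_j|\le g|X_j|$.

The queried variable's own cell and the first execution of step 1 account for at most $2kd$ cells. Every other cell read can be charged to a pair $(v',j)$ with $v'\in X'_j$. It is either $\zeta_{v'}$, or a cell $\xi_\tau$ with $\tau$ in sweep $j$, $j-1$ or $j-2$ and with $u(\tau)$ sharing a clause with $v'$. Each pair is charged at most $4kd$ cells, so the cost is at most
$$2kd+8k^2gd\,\ell.$$
By (7), the query halts almost surely. Its expected cost is at most $2kd+16k^2gd\,2^{-k/25}\le3kd$ for large $k$.

**Truncation.** Let a query return $0$ if it would read more than
$$t=2kd+200\,kgd\log(2n/\delta)$$
cells. By (7) and a union bound, this affects some query with probability at most $\delta/2$.

Finally, store only the first $w$ bits of each real, and return $0$ if they fail to settle a comparison. Each level of recursion uses a new cell and moves back fewer than $m$ steps. So all queries are confined to a fixed set of at most $n(t+3)$ reals. In the exact sample, each real is compared with at most three thresholds, all independent of it. Some comparison is therefore unsettled with probability at most $3n(t+3)2^{-w}$, which is at most $\delta/2$ for $C$ large enough.

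Neither change increases the cost, and all answers agree with the exact sample with probability at least $1-\delta$. ∎
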